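\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ul}{\underline{\ell}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Global Optimality of a Stochastic Augmented Lagrangian Method in Steklov--Poincar\'e Shape Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
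\maketitle

\begin{abstract}
Shape gradient methods cannot change the topology of a design and are therefore regarded as local methods. We prove that such a method can nevertheless find the global optimum among all measurable sets. We study a stochastic augmented Lagrangian method for volume-constrained multi-shape problems, with the Steklov--Poincar\'e metric of damped linear elasticity, and objectives that extend smoothly to material densities. Without any assumption on geodesics, on the injectivity radius or on the iterates, all limit points are almost surely generalized KKT points. If the extension is convex, the method starts from $N$ evenly spread small shapes, and the damping is matched to $N$, then the optimality gap is $\mathcal{O}(1/\log N)$ with high probability. If the optimal set is nondegenerate, a finite $N$ gives convergence to that set in $L^1$, whatever its topology. The reason is that shape gradient steps on a fine mixture carry out entropic mirror descent on its local volume fraction.
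\end{abstract}

\noindent{\small\textbf{\textit{AMS subject classifications.}} 49Q10, 49M41, 90C15, 90C26, 35B27}

\section{Introduction}

This paper is concerned with stochastic multi-shape problems of the form
\begin{equation}\tag{P}\label{P}
\min_{u\in\cU^N}\ \{\,j(\chi_u):=\E[J(\chi_u,\xi)]\,\}\qquad\text{subject to}\qquad \vol(\chi_u)\in K .
\end{equation}
Here $u=(u_1,\dots,u_N)$ is a family of disjoint smooth shapes in a hold-all domain $D$, $\chi_u$ is the indicator function of the region they enclose, $\xi$ is a random vector, and $K$ is an interval. In applications, $\chi_u$ enters a random PDE as a source, as a porous obstacle or as a filtered stiffness.

A common way to solve such problems is to represent the shape derivative by an elastic displacement field and to move the shapes along it. Schulz, Siebenborn and Welker \cite{SSW} identified this as gradient descent for the Steklov--Poincar\'e metric. A stochastic version was analyzed in \cite{GLW}. Geiersbach, Suchan and Welker \cite{GSW} added constraints by combining random stopping \cite{GLZ} with a safeguarded augmented Lagrangian method \cite{KSW}. Their theory presupposes a positive injectivity radius, Lipschitz gradients and bounded iterates, and they leave open whether the shape space of their application meets the geometric hypotheses. This raises two questions. Does the method converge on the actual shape space? And how good is the design that it finds?

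The strongest convergence results that we know for shape gradient methods in function space are those of Deckelnick, Herbert and Hinze \cite{DHH2}; see also \cite{DHH1}. They treat deterministic steepest descent in $W^{1,\infty}$, for PDEs posed on the variable domain, and their conclusion is stationarity. Stationary shapes can be far from optimal. The usual remedy is to let the algorithm change the topology, by topological derivatives \cite{AA}, by switching a binary design on sets of positive measure \cite{MHKLS}, or by passing to densities, as in the sigmoidal mirror descent method of \cite{KKLS}; see also \cite{RV}. Another remedy, familiar from level set computations \cite{AJT}, is to start with many small holes. We are not aware of a theorem showing that this leads to a global optimum.

We answer both questions for the objectives described in Assumption~\ref{ass:j} and a variant of the method of \cite{GSW}. Every iterate is a diffeomorphic image of the initial design, so no shape is ever created, removed or merged.
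\begin{enumerate}
\item From every feasible initial design, the method is well defined and all its limit points are almost surely generalized KKT points (Theorem~\ref{thm:outer}). Convexity is not needed, and nothing is assumed about the iterates.
\item On a finely mixed design, Steklov--Poincar\'e steps with a short regularization length follow entropic mirror descent for the local volume fraction $r$. This is a discretization of $\partial_t r=-\kappa^{-1}r(1-r)\psi$, where $\psi$ is the derivative of the Lagrangian with respect to the density and $\kappa$ is an elastic modulus (Theorem~\ref{thm:mirror}).
\item If $j$ is convex on densities, $N$ evenly spread shapes give, with high probability, a value within $\mathcal{O}(1/\log N)$ of the infimum over all feasible measurable sets (Theorem~\ref{thm:global} and Lemma~\ref{lem:grid}). If the optimal set is nondegenerate, then for a fixed large $N$ the iterates converge to it (Theorem~\ref{thm:exact}).
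\end{enumerate}

Two ideas come from elsewhere. The first is that over-parametrization can make gradient descent globally convergent, as Chizat and Bach \cite{CB} showed for weighted particles. Our two-stage argument, with a mirror descent phase followed by a local analysis, is modeled on Chizat \cite{Chizat}. There, the multiplicative update of the weights is built into the parametrization. Here there are no weights, and the update has to be derived from the elastic interaction of shapes whose geometry is not controlled. The second idea makes this possible: in an isotropic elastic medium, the local dilatation caused by a pressurized inclusion does not depend on its form. This fact underlies the Bitter--Crum theorem (cf.~\cite{Eshelby}) and the effective viscous flux of compressible flow \cite{Lions}.

Section~\ref{sec:approach} presents the method and its analysis. In Section~\ref{sec:appl} we verify the hypotheses for three PDE-constrained problems. Section~\ref{sec:concl} summarizes the results and their limits.

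\section{Optimization Approach}\label{sec:approach}

The setting is fixed in Section~\ref{sub:back} and the algorithm in Section~\ref{sub:alg}. Sections~\ref{sub:inner} and~\ref{sub:outer} treat the inner and the outer loop. The comparison with mirror descent is in Section~\ref{sub:mirror}, and global optimality is proved in Section~\ref{sub:global}.

\subsection{Background and Notation}\label{sub:back}

Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(D)$, $\|\cdot\|_p$ for $L^p$ norms, and $\|\cdot\|_*$ for the norm of the dual of $H^1(D)$. The spaces $C^1(\bar D)$ and $C^{1,\beta}(\bar D)$ consist of restrictions of functions on $\R^d$ and carry the quotient norms.

An element $u\in\cU^N$ is a tuple of smoothly embedded spheres $u_i=\partial D_i$, where the sets $\bar D_i\subset D$ are pairwise disjoint. For $d=2$, $\cU^N$ is an open subset of the product shape manifold $B_e^N(S^1,\R^2)$ used in \cite{GSW}. We regard $u$, through the indicator function $\chi_u$ of $\bigcup_iD_i$, as an element of
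\[
\cR:=\{\rho\in L^\infty(D):0\le\rho\le1\},\qquad\text{and put}\qquad \vol(\rho):=\int_D\rho\dx .
\]
The set $K\subset(0,|D|)$ is a compact interval, possibly a point. Its projection, distance function and normal cone are denoted by $\pi_K$, $\dist_K$ and $N_K$. The random vector $\xi$ takes values in $\Xi$.

\begin{ass}\label{ass:j}
The objective $j$ is defined on $\cR$. There are $M>0$, $\beta\in(0,1]$ and a measurable map $\Phi\colon\cR\times\Xi\to C^1(\bar D)$, with mean $\phi(\rho):=\E[\Phi(\rho,\xi)]$, such that for all $\rho,\sigma\in\cR$:
\begin{enumerate}
\item[(i)] $j(\sigma)-j(\rho)=\int_0^1\ip{\phi(\rho+s(\sigma-\rho))}{\sigma-\rho}\,\mathrm{d}s$,
\item[(ii)] $\|\Phi(\rho,\xi)\|_{C^{1,\beta}}\le M$ for all $\xi\in\Xi$,
\item[(iii)] $\|\phi(\rho)-\phi(\sigma)\|_{H^1}\le M\|\rho-\sigma\|_*$.
\end{enumerate}
\end{ass}

The set $\cR$ is weak-$*$ sequentially compact. If $\rho_n\to\rho$ weak-$*$, then $\|\rho_n-\rho\|_*\to0$ by Rellich's theorem. Assumption~\ref{ass:j} and the Arzel\`a--Ascoli theorem then give
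\begin{equation}\label{eq:cont}
j(\rho_n)\to j(\rho)\qquad\text{and}\qquad\phi(\rho_n)\to\phi(\rho)\ \text{ in }C^1(\bar D).
\end{equation}
Hence $j^*:=\min\{j(\rho):\rho\in\cR,\ \vol(\rho)\in K\}$ is attained. It is a lower bound for the objective on all feasible measurable sets.

Fix Lam\'e parameters $\hat\mu>0$, $\hat\lambda\ge0$ and a regularization length $\ell\in(0,\infty]$. Put $\kappa:=2\hat\mu+\hat\lambda$ and $\ul:=\min\{1,\ell\}$. For $V,W\in H^1(D,\R^d)$ let
\[
a(V,W):=\int_D\hat\mu\,\nabla V:\nabla W+(\hat\mu+\hat\lambda)\Div V\Div W+\ell^{-2}\,V\cdot W\dx
\]
and $\|V\|_a^2:=a(V,V)$. On $H_0^1$, integration by parts shows that $a$ is the bilinear form of linear elasticity plus a damping term. Such a term is customary in the regularization of shape derivatives \cite{ADJ}. The Steklov--Poincar\'e norm of a normal velocity on $u$ is the least $a$-norm of a field in $H_0^1$ with that normal component.

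For $\rho\in\cR$ and $\psi\in C^1(\bar D)$, define $V[\rho,\psi]\in H_0^1(D,\R^d)$ by the deformation equation
\begin{equation}\label{eq:def}
a(V[\rho,\psi],Y)=\int_D\rho\,\Div(\psi Y)\dx\qquad\forall\,Y\in H_0^1(D,\R^d).
\end{equation}
For $\rho=\chi_u$ and $\psi=\phi(u)+\lambda$, the right-hand side equals $\int_u\psi\,Y\cdot n\,\mathrm{d}s$, which is the shape derivative of the Lagrangian $j+\lambda\vol$. The normal component of $V[u,\psi]$ is then its Steklov--Poincar\'e gradient, and $\|V[u,\psi]\|_a$ is the norm of this gradient \cite[Section~4]{SSW}.

Limits of shapes need not be smooth, so we need KKT conditions that make sense on $\cR$.

\begin{definition}\label{def:kkt}
A pair $(\rho,\lambda)\in\cR\times\R$ is a \emph{generalized KKT point} if $\vol(\rho)\in K$, $\lambda\in N_K(\vol(\rho))$, and on each connected component of $\{x\in D:\phi(\rho)(x)+\lambda\ne0\}$ either $\rho=0$ a.e.\ or $\rho=1$ a.e.
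\end{definition}

For $\rho=\chi_u$ the last condition says that $\phi(u)+\lambda=0$ on $u$, so these are the usual KKT conditions of \eqref{P}.

We will use Bogovski\u\i's theorem \cite[Theorem~III.3.1]{Galdi}: for every $g\in L^2(D)$ with mean zero there is a $Y\in H^1_0(D,\R^d)$ with
\begin{equation}\label{eq:bog}
\Div Y=g,\qquad\|Y\|_{H^1}\le C\|g\|_2 .
\end{equation}

\paragraph{Constants.} Unless stated otherwise, constants $C,c>0$, with or without indices, and those implied by $\mathcal O(\cdot)$ depend only on the \emph{data}. These are $D,K,M,\beta,\hat\mu,\hat\lambda$ and the parameters $\gamma,\tau,b$ of Algorithm~\ref{alg}. The constants never depend on $\ell$, $N$, the initial shapes, the penalty parameters or the step sizes.

\subsection{Augmented Lagrangian Method on the Shape Manifold}\label{sub:alg}

For a multiplier estimate $w^k$ and a penalty parameter $\mu_k$, define
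\[
\Lambda_k(m):=\mu_k\Big(m+\frac{w^k}{\mu_k}-\pi_K\Big(m+\frac{w^k}{\mu_k}\Big)\Big),\qquad
P_k(m):=\frac{\Lambda_k(m)^2-(w^k)^2}{2\mu_k}.
\]
The augmented Lagrangian is $f_k(\rho):=j(\rho)+P_k(\vol(\rho))$. We have $P_k'=\Lambda_k$. The function $\Lambda_k$ is nondecreasing and $\mu_k$-Lipschitz, with slope $\mu_k$ wherever it is nonzero. Since $|\Lambda_k(m)|=\mu_k\dist_K(m+w^k/\mu_k)$,
\begin{equation}\label{eq:pen}
\big||\Lambda_k(m)|-\mu_k\dist_K(m)\big|\le|w^k|,\qquad P_k(m)\le|w^k|\dist_K(m)+\tfrac{\mu_k}{2}\dist_K(m)^2 .
\end{equation}

As in the computations of \cite{GSW}, shapes are updated by a perturbation of the identity. A safeguard keeps this map invertible.

\begin{definition}\label{def:adm}
A field $W\in C_c^\infty(D,\R^d)$ is \emph{$(t,\delta)$-admissible} for $V\in H_0^1(D,\R^d)$ if $\|W-V\|_a\le\delta$ and $t\|\nabla W\|_\infty\le\frac12$.
\end{definition}

Then $\id-tW$ is a diffeomorphism of $D$ and acts on $\cU^N$. Smoothness of $W$ serves only to stay in $\cU^N$. All estimates below hold for Lipschitz fields vanishing on $\partial D$. Thus $V$ itself, or a finite element approximation of it, may be used whenever it satisfies the two inequalities.

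\begin{algorithm}
\caption{Stochastic Augmented Lagrangian Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $u^1\in\cU^N$ with $\vol(u^1)\in K$; $\gamma>1$, $\tau\in(0,1)$, $b>0$, $\mu_1$; step sizes $t_k$, tolerances $\eta_k$, iteration numbers $n_k$
\For{$k=1,2,\dots$}
\State Choose $w^k\in[-b,b]$ (e.g.\ the projection of $\lambda^k$ if $k\ge2$); set $z^{k,0}:=u^k$
\For{$i=0,\dots,2n_k-1$}
\State Draw a sample $\xi^{k,i}$ of $\xi$ and set $\lambda^{k,i}:=\Lambda_k(\vol(z^{k,i}))$
\State $\psi^{k,i}:=\Phi(z^{k,i},\xi^{k,i})+\lambda^{k,i}$,\quad $V^{k,i}:=V[z^{k,i},\psi^{k,i}]$
\State Choose a $(t_k,\eta_k)$-admissible field $W^{k,i}$ for $V^{k,i}$
\State $z^{k,i+1}:=(\id-t_kW^{k,i})(z^{k,i})$
\EndFor
\State Draw $R_k$ uniformly from $\{n_k,\dots,2n_k-1\}$
\State $u^{k+1}:=z^{k,R_k}$,\quad $\lambda^{k+1}:=\lambda^{k,R_k}$,\quad $H_{k+1}:=|\lambda^{k+1}-w^k|/\mu_k$
\State $\mu_{k+1}:=\mu_k$ if $k=1$ or $H_{k+1}\le\tau H_k$, and $\mu_{k+1}:=\gamma\mu_k$ otherwise
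\EndFor
\end{algorithmic}
\end{algorithm}

All draws in Algorithm~\ref{alg} are independent, and all choices are measurable functions of the earlier draws. In practice $R_k$ is drawn first and the later steps are omitted. Apart from the safeguard, the changes to the method implemented in \cite{GSW} are that $R_k\ge n_k$ and that one sample per step suffices. With $m=\vol(u^{k+1})$, the infeasibility measure satisfies
\begin{equation}\label{eq:H}
H_{k+1}=|m-\pi_K(m+w^k/\mu_k)|\ge\dist_K(m).
\end{equation}

The next assumption concerns only the user's parameters. The constants $\mu_0\ge1$, $c_0\in(0,1)$ and $q\ge1/\beta$ depend only on the data. They are fixed in Lemmas~\ref{lem:safe} and~\ref{lem:mult}.

\begin{ass}\label{ass:par}
The sequences $t_k,\eta_k,n_k$ are positive and deterministic, $\mu_1\ge\mu_0$, and with $T_k:=n_kt_k$,
\[
\eta:=\sum_{k=1}^\infty\Big(\frac1{T_k}+T_k\eta_k\Big)\le c_0\,\ul^2,\qquad\gamma^{k-1}\mu_1t_k\le\eta_k^{\,q}\quad\text{for all }k.
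\]
\end{ass}

This can be met, with $\eta$ as small as desired, by letting $T_k$ grow and $\eta_k,t_k$ decay geometrically. Since $1\le\mu_k\le\gamma^{k-1}\mu_1$, it implies
\begin{equation}\label{eq:par}
\max\{\mu_kt_k,\ t_k^\beta\}\le\eta_k\le c_0\ul^2,\qquad T_k\ul^2\ge1/c_0 .
\end{equation}

\subsection{Convergence of Inner Loop}\label{sub:inner}

We begin with three lemmas that hold uniformly over all measurable sets. They replace the geometric hypotheses of \cite{GSW}.

\begin{lemma}\label{lem:V}
For $\rho\in\cR$ and $\psi\in C^1(\bar D)$,
\[
\|V[\rho,\psi]\|_a\le C_0\|\psi\|_{C^1}\|V[\rho,1]\|_a,\qquad\|V[\rho,1]\|_a\le C .
\]
If $\chi$ is an indicator function with $\vol(\chi)=m$, then $\|V[\chi,1]\|_a^2\ge c\,\ul^2m(|D|-m)$.
\end{lemma}

\begin{proof}
We have $a(V[\rho,\psi],Y)=a(V[\rho,1],\psi Y)$, and $\|\psi Y\|_a\le C_0\|\psi\|_{C^1}\|Y\|_a$ by Poincar\'e's inequality. This gives the first bound. The second follows from $\|\Div Y\|_2\le C\|Y\|_a$. For the last, apply \eqref{eq:bog} to $g=\chi-m/|D|$. Then
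\[
\|g\|_2^2=a(V[\chi,1],Y)\le C\ul^{-1}\|V[\chi,1]\|_a\|g\|_2,
\]
and $\|g\|_2^2=m(|D|-m)/|D|$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $W$ be a Lipschitz field on $\R^d$ that vanishes outside $D$, with $t\|\nabla W\|_\infty\le\frac12$. Let $\chi$ and $\chi^+$ be the indicator functions of a measurable set $A\subset D$ and of $(\id-tW)(A)$. Then, for $g\in C^1(\bar D)$,
\begin{align}
\big|\ip{g}{\chi^+-\chi}+t\ip{g}{\chi\Div W}\big|&\le Ct\|\nabla g\|_2\|W\|_2+Ct^2\ip{|g|}{|\nabla W|^2},\label{eq:s1}\\
\|\chi^+-\chi\|_*&\le Ct\|W\|_{H^1},\label{eq:s2}
\end{align}
and, for $g\in C^{1,\beta}(\bar D)$,
\begin{equation}\label{eq:s3}
\big|\ip{g}{\chi^+-\chi}+t\,a(V[\chi,g],W)\big|\le C\|g\|_{C^{1,\beta}}\,(t\|W\|_{H^1})^{1+\beta}.
\end{equation}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, the map $F_s:=\id-stW$ is a bi-Lipschitz homeomorphism of $D$ with $2^{-d}\le\det\nabla F_s\le2^d$. A change of variables gives
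\begin{equation}\label{eq:cv}
\ip{g}{\chi^+-\chi}=\int_A(g\circ F_1-g)\det\nabla F_1+g\,(\det\nabla F_1-1)\dx .
\end{equation}
Here $|\det\nabla F_1-1+t\Div W|\le Ct^2|\nabla W|^2$ and
\[
g\circ F_1-g=-t\int_0^1(\nabla g\circ F_s)\cdot W\,\mathrm{d}s,\qquad\|\nabla g\circ F_s\|_2\le C\|\nabla g\|_2 .
\]
This proves \eqref{eq:s1}. Estimate \eqref{eq:s2} follows because $t|\nabla W|\le\frac12$ and $C^1(\bar D)$ is dense in $H^1(D)$. Finally, $t|W|+t|\nabla W|\le C$. So the integrand in \eqref{eq:cv} differs from $-t\Div(gW)$ by at most $C\|g\|_{C^{1,\beta}}(t|W|+t|\nabla W|)^{1+\beta}$, and H\"older's inequality gives \eqref{eq:s3}.
\end{proof}

\begin{lemma}\label{lem:safe}
There is a $q\ge1/\beta$, and for every $\bar M$ there is a $c(\bar M)\in(0,1)$, with the following property. If $\rho\in\cR$, $\|\psi\|_{C^1}\le\bar M$, $0<\delta\le c(\bar M)\ul^2$ and $0<t\le\delta^q$, then a $(t,\delta)$-admissible field for $V[\rho,\psi]$ exists.
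\end{lemma}

\begin{proof}
We use two known facts about bounded Lipschitz domains. First, for some $p\in(2,4]$ the undamped Lam\'e operator is an isomorphism from $W_0^{1,p}$ onto $W^{-1,p}$ \cite[Theorem~1.1]{HMW}. Second, for $V\in W_0^{1,p}$ and $s>0$ there is a Lipschitz field $V_s$, vanishing outside $D$, with
\[
\|\nabla V_s\|_\infty\le s,\qquad|\{V_s\ne V\}|\le Cs^{-p}\|V\|_{W^{1,p}}^p .
\]
This is Lipschitz truncation \cite[Theorem~2.3]{DMS} combined with the maximal inequality. Set $q:=\max\{1/\beta,6/(p-2)\}$. In this proof, constants may depend on $\bar M$.

Let $V=V[\rho,\psi]$. By Lemma~\ref{lem:V}, $\|\ell^{-2}V\|_2\le C\ell^{-1}$. Move this term to the right-hand side of \eqref{eq:def}. Since $L^2\subset W^{-1,p}$, the first fact gives $\|V\|_{W^{1,p}}\le C\ul^{-1}$. Take $s=1/(2t)$. H\"older's inequality on $\{V_s\ne V\}$ gives $\|\nabla(V-V_s)\|_2\le Cs^{1-p/2}\|V\|_{W^{1,p}}^{p/2}$. Therefore
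\[
\|V-V_s\|_a\le C\ul^{-3}t^{p/2-1}\le C\ul^{-3}\delta^3\le C\delta^{3/2}\le\delta/2
\]
if $c(\bar M)$ is small. Now compose $V_s$ with the $1$-Lipschitz map $y\mapsto(|y|-\epsilon)_+\,y/|y|$, which makes the support compact in $D$, and then mollify. Neither operation increases the gradient bound, and the resulting fields approximate $V_s$ in $H^1$.
\end{proof}

The next lemma bounds the multipliers along every sample path. It will be essential that the bound does not depend on $\ell$ or $\mu_1$.

\begin{lemma}\label{lem:mult}
Put $L_0:=C_0M+1$ and $L_1:=\gamma(L_0+1+b)+b$. The constants $\mu_0$ and $c_0$ can be chosen so that, under Assumptions~\ref{ass:j} and~\ref{ass:par}, an admissible field exists at every step of Algorithm~\ref{alg}, and
\[
|\lambda^{k,i}|\le L_1,\qquad\|W^{k,i}\|_a\le C,\qquad\sum_{k\ge1}H_{k+1}\le C/\mu_1 .
\]
\end{lemma}

\begin{proof}
Consider one step from $\chi$ to $\chi^+$ in loop $k$, with volumes $m,m^+$ and multipliers $\lambda=\Lambda_k(m)$, $\lambda^+=\Lambda_k(m^+)$. Suppose that $|\lambda|\le L_1$. If $c_0\le c(M+L_1)$, Lemma~\ref{lem:safe} provides an admissible field, and every admissible field has $\|W\|_a\le C$. By \eqref{eq:pen}, $\dist_K(m)\le(L_1+b)/\mu_0$. Fix $\mu_0\ge1$ so that this is at most half the distance from $K$ to $\{0,|D|\}$. Lemma~\ref{lem:V} then gives
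\[
\nu:=\|V[\chi,1]\|_a^2\ge c_1\ul^2,\qquad|a(V[\chi,1],V[\chi,\Phi(\chi,\xi)])|\le C_0M\nu .
\]
By \eqref{eq:s3} with $g=1$ and by \eqref{eq:par},
\[
m^+-m=-t_k\big(\nu(\lambda+\lambda')+\mathcal O(\eta_k)\big)\qquad\text{for some }|\lambda'|\le C_0M .
\]
For small $c_0$, the term $\mathcal O(\eta_k)$ is at most $c_1\ul^2/2$ in modulus, and $|\lambda^+-\lambda|\le C\mu_kt_k\le1$. If $|\lambda|<L_0$, then $|\lambda^+|\le L_0+1$. If $|\lambda|\ge L_0$, then $\lambda^+$ has the sign of $\lambda$, and $\Lambda_k$ has slope $\mu_k\ge1$ between $m$ and $m^+$. In that case
\[
|\lambda^+|\le|\lambda|-t_kc_1\ul^2/2 .
\]
So both bounds $|\lambda|\le L_1$ and $|\lambda|\le L_0+1$ persist within an inner loop. For small $c_0$, \eqref{eq:par} gives $T_kc_1\ul^2/2>L_1$. Hence a loop that starts with the first bound satisfies the second from step $n_k$ on, and $|\lambda^{k+1}|\le L_0+1$. By \eqref{eq:pen} and \eqref{eq:H},
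\[
|\lambda^{k+1,0}|\le\gamma\mu_kH_{k+1}+b\le\gamma(L_0+1+b)+b=L_1 .
\]
Since $|\lambda^{1,0}|\le b$, the first two bounds follow by induction.

We have also shown that $H_{k+1}\le C/\mu_k$. Let $I$ consist of $1$ and of those $k\ge2$ with $H_{k+1}>\tau H_k$. The penalty is multiplied by $\gamma$ after each $k\in I\setminus\{1\}$, so $\sum_{k\in I}1/\mu_k\le C/\mu_1$. Between elements of $I$, the sequence $H_{k+1}$ decreases at least by the factor $\tau$ at each index. Thus $\sum_kH_{k+1}\le(1-\tau)^{-1}\sum_{k\in I}H_{k+1}\le C/\mu_1$.
\end{proof}

Let $G^{k,i}:=V[z^{k,i},\phi(z^{k,i})+\lambda^{k,i}]$ be the field that represents the exact gradient of $f_k$, and put
\[
X_{k,i}:=t_k\,a(G^{k,i},G^{k,i}-V^{k,i}).
\]
Then $|X_{k,i}|\le Ct_k$, and $X_{k,i}$ has mean zero conditionally on the earlier samples and on all the indices $R_1,R_2,\dots$

\begin{theorem}\label{thm:inner}
Under Assumptions~\ref{ass:j} and~\ref{ass:par},
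\begin{equation}\label{eq:desc}
f_k(z^{k,i+1})\le f_k(z^{k,i})-t_k\|G^{k,i}\|_a^2+X_{k,i}+Ct_k\eta_k
\end{equation}
for all $k$ and $0\le i<2n_k$, and
\begin{equation}\label{eq:eff}
\E\big[\|V[u^{k+1},\phi(u^{k+1})+\lambda^{k+1}]\|_a^2\big]\le C/T_k .
\end{equation}
\end{theorem}

\begin{proof}
Write $\chi,\chi^+$ for the two iterates and drop the superscripts. Assumption~\ref{ass:j}, Lemmas~\ref{lem:step} and~\ref{lem:mult}, and \eqref{eq:par} give
\begin{align*}
f_k(\chi^+)-f_k(\chi)&\le\ip{\phi(\chi)+\lambda}{\chi^+-\chi}+C\mu_k\|\chi^+-\chi\|_*^2\\
&\le-t_k\,a(G,W)+Ct_k^{1+\beta}+C\mu_kt_k^2\ \le\ -t_k\,a(G,V)+Ct_k\eta_k .
\end{align*}
This is \eqref{eq:desc}. Along the iterates, $|j-j^*|\le C$ and $|P_k|\le C$. Summing \eqref{eq:desc} and taking expectations yields $t_k\sum_{i<2n_k}\E\|G^{k,i}\|_a^2\le C+CT_k\eta_k\le C$. The index $R_k$ is independent of the fields $G^{k,i}$ and uniform on $n_k$ values, so \eqref{eq:eff} follows.
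\end{proof}

\subsection{Convergence of Outer Loop}\label{sub:outer}

Order the pairs $(k,i)$ lexicographically, and let $(S_n)$ be the partial sums of the terms $1_{\{i<R_k\}}X_{k,i}$. This is a martingale. The squares of the bounds on its increments sum to at most $C\sum_kn_kt_k^2\le C\eta$. Hence it converges almost surely, and the maximal Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:azuma}
\pP\big\{\sup\nolimits_n|S_n|\ge s\big\}\le2\exp(-cs^2/\eta)\qquad(s>0).
\end{equation}

The update of $w^k$ and $\mu_k$ costs little. Indeed, the definition of $P_k$ gives $|P_k(\vol(u^{k+1}))|\le CH_{k+1}$. From \eqref{eq:pen}, \eqref{eq:H} and $\mu_{k+1}H_{k+1}\le C$ we get $P_{k+1}(\vol(u^{k+1}))\le CH_{k+1}$. Thus
\begin{equation}\label{eq:jump}
j(u^{k+1})\le f_k(u^{k+1})+CH_{k+1},\qquad f_{k+1}(u^{k+1})\le j(u^{k+1})+CH_{k+1}.
\end{equation}

\begin{theorem}\label{thm:outer}
Let Assumptions~\ref{ass:j} and~\ref{ass:par} hold, with any $\ell\in(0,\infty]$ and any $N\ge1$. Then almost surely:
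\begin{enumerate}
\item[(i)] $\dist_K(\vol(u^k))\to0$, $\|V[u^k,\phi(u^k)+\lambda^k]\|_a\to0$, and $j(u^k)$ converges.
\item[(ii)] The sequence $(\chi_{u^k},\lambda^k)$ is bounded, and each of its weak-$*$ limit points $(\rho,\lambda)$ is a generalized KKT point. Along the corresponding subsequence, $\chi_{u^k}\to\rho$ strongly in $L^1(\{\phi(\rho)+\lambda\ne0\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first limit follows from \eqref{eq:H} and Lemma~\ref{lem:mult}. The second follows from \eqref{eq:eff}, since $\sum_k1/T_k<\infty$. By \eqref{eq:desc} and \eqref{eq:jump}, for $k\ge2$,
\[
j(u^{k+1})\le j(u^k)+\sum_{i<R_k}X_{k,i}+C(T_k\eta_k+H_k+H_{k+1}).
\]
The added terms form an almost surely convergent series and $j$ is bounded below, so $j(u^k)$ converges.

Fix a path on which (i) holds, and a subsequence along which $\chi_k:=\chi_{u^k}\to\rho$ weak-$*$ and $\lambda^k\to\lambda$. The multiplier $\lambda^k$ lies in the normal cone of $K$ at the point $\pi_K(\vol(u^k)+w^{k-1}/\mu_{k-1})$. By \eqref{eq:H}, this point tends to $\vol(\rho)$. Hence $\vol(\rho)\in K$ and $\lambda\in N_K(\vol(\rho))$.

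Let $\psi:=\phi(\rho)+\lambda$. By (i), \eqref{eq:cont} and Lemma~\ref{lem:V}, $\|V[\chi_k,\psi]\|_a\to0$. Passing to the limit in \eqref{eq:def} gives $\int_D\rho\Div(\psi Y)\dx=0$ for all $Y\in H_0^1$. Taking $Y=\tilde Y/\psi$ with $\tilde Y\in C_c^\infty(D\cap\{\psi\ne0\},\R^d)$ shows that $\rho$ is constant on each component of $D\cap\{\psi\ne0\}$.

Put $e_k:=\chi_k-\rho$. Let $g_k$ be $\psi e_k$ minus its mean, and let $Y_k$ be given by \eqref{eq:bog} for $g_k$. The fields $Y_k$ are bounded in $H_0^1$, hence precompact in $L^2$, while $e_k\to0$ weakly. Therefore
\[
\|g_k\|_2^2=\int_D\psi e_k\Div Y_k\dx=a(V[\chi_k,\psi],Y_k)-\int_De_k\nabla\psi\cdot Y_k\dx\longrightarrow0 .
\]
The mean of $\psi e_k$ also tends to zero, so $\psi e_k\to0$ in $L^2$. This gives the strong convergence on $\{\psi\neq0\}$. It also shows that $\rho$ takes only the values $0$ and $1$ there.
\end{proof}

\begin{remark}
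Convexity alone does not improve this result. Let $j(\rho)=\ip{\phi}{\rho}$ for a fixed smooth function $\phi$ that is negative exactly on two balls with disjoint closures in $D$. Let $u^1$ bound one of them, and let $K$ contain both its volume and that of their union. With $w^k=0$ the gradient vanishes at $u^1$, although $u^1$ is not optimal.
\end{remark}

\subsection{Comparison with Mirror Descent}\label{sub:mirror}

We measure how well a design is mixed by a negative Sobolev norm, in the spirit of \cite{MMP}. For $\ell\le1$ and $e\in L^2(D)$, extended by zero, set
\[
\|e\|_{-\ell}:=\sup\big\{\ip{g}{e}:g\in H^1(\R^d),\ \|g\|_2^2+\ell^2\|\nabla g\|_2^2\le1\big\}.
\]
In terms of the Fourier transform, $\|e\|_{-\ell}=\|(1+\ell^2|\omega|^2)^{-1/2}\hat e\|_2$. For a bounded Lipschitz function $v$ on $\R^d$, the product rule gives
\begin{equation}\label{eq:prod}
\|ve\|_{-\ell}\le C(\|v\|_\infty+\ell\|\nabla v\|_\infty)\|e\|_{-\ell}.
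\end{equation}
Let $\mathsf s(\zeta):=1/(1+\exp(-\zeta))$ be the sigmoid, so that $\mathsf s'=\mathsf s(1-\mathsf s)$.

The following theorem is the central step. It is deterministic, and the functions $\psi_i$ are arbitrary, so it applies to every sample path.

\begin{theorem}\label{thm:mirror}
For every $\bar M$ there is a $C_1\ge1$, depending only on $\bar M,D,\hat\mu,\hat\lambda$, with the following property. Let $\ell\le1$, $0<t\le\ell^{1/4}$, $\theta\in(0,1)$ and $nt\le\log(1/\ell)$. Let $A_0\subset D$ be measurable. For $i<n$, let $\|\psi_i\|_{C^1}\le\bar M$ and $A_{i+1}=(\id-tW_i)(A_i)$, where $W_i$ is $(t,\ell^{1/4})$-admissible for $V[\chi_i,\psi_i]$ and $\chi_i:=1_{A_i}$. Define the mirror descent iterates by
\[
r_i:=\mathsf s(\zeta_i),\qquad\zeta_0:=\mathsf s^{-1}(\theta),\qquad\zeta_{i+1}:=\zeta_i-\frac t\kappa\psi_i,
\]
and put $E_0:=\|\chi_0-\theta\|_{-\ell}+\ell^{1/4}$. Then
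\begin{equation}\label{eq:shadow}
\|\chi_i-r_i\|_{-\ell}\le\exp(C_1it)\,E_0\qquad(i\le n).
\end{equation}
Moreover, for every $\sigma\in\cR$,
\begin{equation}\label{eq:regret}
t\sum_{i<n}\ip{\psi_i}{\chi_i-\sigma}\le\kappa|D|\log\frac1{\min\{\theta,1-\theta\}}+C_1\,nt\exp(C_1nt)\,E_0 .
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\bar M,D,\hat\mu,\hat\lambda$. Extend the $\psi_i$ to $\R^d$ with $C^1$ norm at most $2\bar M$. This also extends the $r_i$, and
\begin{equation}\label{eq:gradr}
\ell\|\nabla r_i\|_\infty\le C\ell\,it\le C\ell\log(1/\ell)\le C\ell^{1/4}.
\end{equation}
Put $e_i:=(\chi_i-r_i)1_D$ and $E_i:=\|e_i\|_{-\ell}+\ell^{1/4}$. In Steps 1--3 we fix $i<n$, drop this index, and write $V:=V[\chi,\psi]$.

\textbf{Step 1: an explicit field.} Let $U\in H^2(\R^d)$ solve
\begin{equation}\label{eq:U}
\kappa\Delta U-\ell^{-2}U=\psi e,\qquad\text{that is,}\qquad\hat U=-\frac{\ell^2}{1+\kappa\ell^2|\omega|^2}\,\widehat{\psi e},
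\end{equation}
and set $Z:=\nabla U$. By Plancherel's theorem and \eqref{eq:prod},
\begin{equation}\label{eq:U2}
\ell^{-2}\|U\|_2+\ell^{-1}\|Z\|_2\le C\|\psi e\|_{-\ell}\le CE .
\end{equation}
The Fourier multipliers that take $\psi e$ to $\ell^{-1}Z$ and to $\nabla Z$ are dilates of fixed Mikhlin multipliers. Hence
\begin{equation}\label{eq:U4}
\ell^{-1}\|Z\|_4+\|\nabla Z\|_4\le C\|\psi e\|_4\le C .
\end{equation}

\textbf{Step 2: the deformation is close to $Z$.} Let $Y\in H_0^1(D,\R^d)$. Since $Z$ is a gradient, $\int_D\nabla Z:\nabla Y\dx=\int_D\Delta U\Div Y\dx$. Therefore
\[
a(Z,Y)=\int_D(\kappa\Delta U-\ell^{-2}U)\Div Y\dx=\int_D\psi e\Div Y\dx .
\]
Insert $\chi=e+r$ in \eqref{eq:def} and integrate the term with $r$ by parts. Subtracting the last identity gives
\[
a(V-Z,Y)=\int_D(e\nabla\psi-\psi\nabla r)\cdot Y\dx .
\]
By \eqref{eq:gradr} and $\|Y\|_2\le\ell\|Y\|_a$,
\begin{equation}\label{eq:res}
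|a(V-Z,Y)|\le C\ell^{1/4}\|Y\|_a .
\end{equation}

To correct the boundary values of $Z$, let $\vartheta:=\min\{1,\dist(\cdot,\partial D)/\ell\}$. The layer $\{x\in D:\vartheta<1\}$ has measure at most $C\ell$, and $|\nabla\vartheta|\le1/\ell$. So \eqref{eq:U4} and H\"older's inequality give $\|(1-\vartheta)Z\|_a\le C\ell^{1/4}$. For $Y:=V-\vartheta Z\in H_0^1$, \eqref{eq:res} yields
\[
\|Y\|_a^2=a(V-Z,Y)+a((1-\vartheta)Z,Y)\le C\ell^{1/4}\|Y\|_a .
\]
Hence $\|V-Z\|_a\le C\ell^{1/4}$, and by admissibility $\|W-Z\|_a\le C\ell^{1/4}$. By \eqref{eq:U}, $\kappa\Div Z=\psi e+\ell^{-2}U$. Together with \eqref{eq:U2}, this gives
\begin{equation}\label{eq:flux}
\ell^{-1}\|W\|_2+\|\Div W-\kappa^{-1}\psi e\|_2\le CE .
\end{equation}

We also need the quadratic term in \eqref{eq:s1}. At points where $|\nabla W|>2|\nabla Z|$ we have $|\nabla W|\le2|\nabla W-\nabla Z|$. Since $t|\nabla W|\le\frac12$, it follows that $t|\nabla W|^2\le4t|\nabla Z|^2+|\nabla W-\nabla Z|$ a.e.\ in $D$. By \eqref{eq:U4},
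\begin{equation}\label{eq:quad}
\big\|\,t|\nabla W|^2\big\|_2\le Ct+C\ell^{1/4}\le CE .
\end{equation}

\textbf{Step 3: the equation for the volume fraction.} Apply \eqref{eq:s1} to smooth $g$ with $\|g\|_2^2+\ell^2\|\nabla g\|_2^2\le1$, and use \eqref{eq:flux} and \eqref{eq:quad}. This gives
\[
\Big\|\chi_{i+1}-\chi+\frac t\kappa\psi\chi e\Big\|_{-\ell}\le CtE .
\]
The product $\chi e$ of two oscillating functions can be computed exactly, because $\chi^2=\chi$. On $D$,
\[
\chi e=\chi(1-r)=r(1-r)+(1-r)e .
\]
By \eqref{eq:prod} and \eqref{eq:gradr}, $\|\psi(1-r)e\|_{-\ell}\le CE$. Taylor's formula gives $|r_{i+1}-r+\frac t\kappa\psi r(1-r)|\le Ct^2\le CtE$. Combining these estimates, we obtain $\|e_{i+1}-e_i\|_{-\ell}\le CtE_i$. Thus $E_{i+1}\le(1+Ct)E_i$, which proves \eqref{eq:shadow}.

\textbf{Step 4: regret.} This step is the standard estimate for mirror descent \cite{BT}, applied at each point of $D$. For $\sigma\in[0,1]$ let $\Psi(\zeta):=\log(1+\exp\zeta)-\sigma\zeta$. Then $\Psi\ge0$, $\Psi'=\mathsf s-\sigma$ and $0\le\Psi''\le\frac14$. Hence
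\[
t\psi_i(r_i-\sigma)\le\kappa\big(\Psi(\zeta_i)-\Psi(\zeta_{i+1})\big)+Ct^2 .
\]
Also $\Psi(\zeta_0)=-\sigma\log\theta-(1-\sigma)\log(1-\theta)$. Sum over $i<n$ and integrate over $D$. Multiplying $\psi_i$ by a fixed cutoff function equal to one on $D$ shows that $|\ip{\psi_i}{e_i}|\le C\|e_i\|_{-\ell}$. So \eqref{eq:shadow} allows us to replace $r_i$ by $\chi_i$. Since $t\le E_0$, we obtain \eqref{eq:regret} after enlarging $C_1$.
\end{proof}

\subsection{Convergence to the Global Optimum}\label{sub:global}

The comparison with mirror descent is useful only up to times of order $\log(1/\ell)$. That is long enough to approach the optimal value, and the descent estimates prevent this gain from being lost afterwards. We call the initial design \emph{well mixed} if
\begin{equation}\label{eq:mixed}
\|\chi_{u^1}-\theta\|_{-\ell}\le\ell^{1/4},\qquad\theta:=\vol(u^1)/|D| .
\end{equation}
This condition does not involve the objective.

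\begin{theorem}\label{thm:global}
There is an $\ell_0\in(0,1)$, depending only on the data, with the following property. Let Assumptions~\ref{ass:j} and~\ref{ass:par} hold, let $j$ be convex on $\cR$, let $\ell\le\ell_0$, and let $u^1$ be well mixed. Then, with probability at least $1-4\exp(-c\ell/\eta)$,
\begin{equation}\label{eq:gap}
j^*\le\lim_{k\to\infty}j(u^k)\le\sup_{k\ge2}j(u^k)\le j^*+C\Big(\frac1{\log(1/\ell)}+\frac1{\mu_1}\Big).
\end{equation}
\end{theorem}

Since $\eta\le\ell^2$, the probability of failure is at most $4\exp(-c/\ell)$. For fixed $\ell$ and fixed initial shapes, it can be made arbitrarily small by reducing $\eta$.

\begin{proof}
The lower bound holds almost surely, by Theorem~\ref{thm:outer} and \eqref{eq:cont}.

For the upper bound, consider the first inner loop and write $\chi_i$ for the indicator function of $z^{1,i}$. By Lemma~\ref{lem:mult} and \eqref{eq:par}, Theorem~\ref{thm:mirror} applies with $\psi_i=\psi^{1,i}$, $t=t_1$ and $\bar M=M+L_1$. In particular, $C_1$ depends only on the data. Put
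\[
n:=\Big\lfloor\frac{\log(1/\ell)}{8C_1t_1}\Big\rfloor,\qquad T:=nt_1 .
\]
If $\ell_0$ is small, then $T\ge\log(1/\ell)/(16C_1)$. Also $n\le n_1\le R_1$, because $T_1\ge\ell^{-2}$. By \eqref{eq:mixed},
\[
T\exp(C_1T)E_0\le2\ell^{1/8}\log(1/\ell)\le C .
\]
Since $\theta|D|\in K$, the right-hand side of \eqref{eq:regret} is at most $C$.

Let $\rho^*$ be a feasible density with $j(\rho^*)=j^*$. By \eqref{eq:pen}, $f_1(\rho^*)\le j^*$. As $f_1$ is convex,
\[
t_1\sum_{i<n}\big(f_1(\chi_i)-j^*\big)\le t_1\sum_{i<n}\ip{\phi(\chi_i)+\lambda^{1,i}}{\chi_i-\rho^*}\le C+S',
\]
where $S':=t_1\sum_{i<n}\ip{\phi(\chi_i)-\Phi(\chi_i,\xi^{1,i})}{\chi_i-\rho^*}$. This is a sum of $n\le n_1$ martingale differences bounded by $Ct_1$, so it obeys the tail bound in \eqref{eq:azuma}. With probability at least $1-4\exp(-c\ell/\eta)$, both $S'$ and all partial sums in \eqref{eq:azuma} are therefore at most $\sqrt\ell$ in modulus.

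On this event there is an $i_0<n$ with $f_1(\chi_{i_0})\le j^*+C/T$. Sum \eqref{eq:desc} over all retained steps from $(1,i_0)$ on, and use \eqref{eq:jump} at each change of loop. For every $k\ge2$ we get
\[
j(u^k)\le f_1(\chi_{i_0})+2\sqrt\ell+C\eta+C\sum_{k'\ge1}H_{k'+1}.
\]
Lemma~\ref{lem:mult} and $\eta\le\ell^2$ now give \eqref{eq:gap}.
\end{proof}

Any fine grid of shapes is well mixed.

\begin{lemma}\label{lem:grid}
Let $m\in K$, and let $Q_1,\dots,Q_N$ be those open cubes of the grid $h\mathbb Z^d$ that lie in $D$. If $h\le c$, then each $Q_i$ contains a smooth shape enclosing the volume $m/N$. Every $u^1\in\cU^N$ consisting of one such shape per cube is well mixed for $\ell=\sqrt h$.
\end{lemma}

\begin{proof}
Let $D_h:=\bigcup_iQ_i$ and $\theta_h:=m/|D_h|$. Since $|D\setminus D_h|\le Ch$, we have $|\theta_h-\theta|\le Ch$ and $\theta_h<1$ for small $h$. So the shapes exist; one can take cubes with rounded edges. The function $\chi_{u^1}-\theta_h$ has mean zero on each $Q_i$. Poincar\'e's inequality on the cubes gives $|\ip{g}{\chi_{u^1}-\theta_h1_{D_h}}|\le Ch\|\nabla g\|_2$. Moreover $\|\theta_h1_{D_h}-\theta\|_{L^2(D)}\le C\sqrt h$. Hence $\|\chi_{u^1}-\theta\|_{-\ell}\le C(h/\ell+\sqrt h)\le C\ell$, which is at most $\ell^{1/4}$ for small $h$.
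\end{proof}

Here $N$ is comparable to $h^{-d}$. With $\mu_1\ge\max\{\mu_0,\log N\}$, Theorem~\ref{thm:global} thus gives, for large $N$,
\[
\pP\Big\{0\le\lim_{k\to\infty}j(u^k)-j^*\le\frac{C}{\log N}\Big\}\ge1-4\exp\big(-cN^{1/(2d)}\big).
\]

The remaining gap disappears if the optimum is nondegenerate. The condition we need is familiar from bang-bang control, cf.~\cite{DH}.

\begin{ass}\label{ass:nd}
There are a set $A^*\subset D$ with $|A^*|\in K$ and a $\lambda^*\in N_K(|A^*|)$ such that, with $\chi^*:=1_{A^*}$ and $\psi^*:=\phi(\chi^*)+\lambda^*$,
\[
A^*=\{x\in D:\psi^*(x)<0\},\qquad\psi^*\ne0\ \text{ on }\partial D,\qquad\nabla\psi^*\ne0\ \text{ on }\{\psi^*=0\}.
\]
\end{ass}

Nothing is assumed about the number of components or holes of $A^*$.

\begin{lemma}\label{lem:iso}
Let $j$ be convex and let Assumptions~\ref{ass:j} and~\ref{ass:nd} hold. Then $\chi^*$ is the only feasible density with value $j^*$. Moreover, there is an $\varepsilon_1>0$, depending on $j$ and the data, such that $(\chi^*,\lambda^*)$ is the only generalized KKT point $(\rho,\lambda)$ with $|\lambda|\le L_1$ and $j(\rho)\le j^*+\varepsilon_1$.
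\end{lemma}

\begin{proof}
If $\rho,\sigma\in\cR$ are feasible and $\lambda\in N_K(\vol(\rho))$, convexity gives
\begin{equation}\label{eq:cvx}
j(\sigma)-j(\rho)\ge\ip{\phi(\rho)+\lambda}{\sigma-\rho}.
\end{equation}
In particular, $j(\sigma)-j(\chi^*)\ge\int_D|\psi^*|\,|\sigma-\chi^*|\dx$. The set $\Sigma:=\{\psi^*=0\}$ is a compact $C^1$ hypersurface in $D$ and has measure zero. This proves the first claim. Note that $\Sigma\ne\emptyset$, since $D$ is connected and $0<|A^*|<|D|$.

Let $(\rho_n,\lambda_n)$ be generalized KKT points with $|\lambda_n|\le L_1$ and $j(\rho_n)\to j^*$. It suffices to show that they equal $(\chi^*,\lambda^*)$ for large $n$. The inequality above gives $\rho_n\to\chi^*$ in $L^1$, so $\phi(\rho_n)\to\phi(\chi^*)$ in $C^1$. Put $\psi_n:=\phi(\rho_n)+\lambda_n$.

Suppose that a subsequence of $\lambda_n$ has a limit other than $\lambda^*$. Along it, $\psi_n$ eventually has no zero in a fixed small ball centered on $\Sigma$, so $\rho_n$ is constant on that ball. This contradicts $\rho_n\to\chi^*$. Hence $\lambda_n\to\lambda^*$ and $\psi_n\to\psi^*$ in $C^1$.

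Choose $\delta>0$ such that $|\psi^*|\ge2\delta$ on $\partial D$ and $|\nabla\psi^*|\ge2\delta$ wherever $|\psi^*|\le2\delta$. Let $n$ be so large that $\|\psi_n-\psi^*\|_{C^1}<\delta$. Let $O$ be a component of $D\cap\{\psi_n>0\}$, and let $x$ maximize $\psi_n$ on $\bar O$. Either $x\in\partial D$, or $x\in O$ and $\nabla\psi_n(x)=0$. In both cases $|\psi^*(x)|\ge2\delta$, and since $\psi_n(x)>0$ we have $\psi^*(x)\ge2\delta$. Pick $x'\in O$ with $\psi^*(x')>3\delta/2$.

A bounded Lipschitz domain satisfies a uniform interior cone condition. So $x'$ is the vertex of a cone in $D$ on which $\psi^*>\delta$, and whose measure is at least some $c_*>0$ independent of $n$ and $O$. On this cone $\psi_n>0$, so it lies in $O\setminus A^*$. Once $\|\rho_n-\chi^*\|_1<c_*$, the alternative $\rho_n=1$ on $O$ is impossible. Thus $\rho_n=0$ on $\{\psi_n>0\}$. In the same way, $\rho_n=1$ on $\{\psi_n<0\}$.

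It follows that $\ip{\psi_n}{\chi^*-\rho_n}\ge0$. By \eqref{eq:cvx}, $j(\rho_n)\le j^*$, and so $\rho_n=\chi^*$. Then $\psi_n$ must vanish on $\Sigma$, which gives $\lambda_n=\lambda^*$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $j$ be convex and let Assumptions~\ref{ass:j} and~\ref{ass:nd} hold. There is an $\varepsilon_0>0$, depending on $j$ and the data, with the following property. If $\ell\le\varepsilon_0$, $\mu_1\ge1/\varepsilon_0$, Assumption~\ref{ass:par} holds and $u^1$ is well mixed, then with probability at least $1-4\exp(-c\ell/\eta)$,
\[
\chi_{u^k}\to1_{A^*}\ \text{ in }L^1(D),\qquad\lambda^k\to\lambda^*,\qquad j(u^k)\to j^* .
\]
In particular, this applies to the $N$ shapes of Lemma~\ref{lem:grid} for every sufficiently small fixed $h$.
\end{theorem}

\begin{proof}
Neither Definition~\ref{def:kkt} nor $L_1$ involves $\ell$ or $\mu_1$, so neither does $\varepsilon_1$. Choose $\varepsilon_0\le\ell_0$ so that the last term in \eqref{eq:gap} is at most $\varepsilon_1$. Almost surely on the event of Theorem~\ref{thm:global}, every weak-$*$ limit point $(\rho,\lambda)$ of the iterates is a generalized KKT point with $|\lambda|\le L_1$ and $j(\rho)\le j^*+\varepsilon_1$. By Lemma~\ref{lem:iso} it equals $(\chi^*,\lambda^*)$. Hence the whole sequence converges weak-$*$, and $j(u^k)\to j^*$ by \eqref{eq:cont}. Finally, $\|\chi_{u^k}-\chi^*\|_1=\ip{1-2\chi^*}{\chi_{u^k}-\chi^*}\to0$.
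\end{proof}

\section{Applications}\label{sec:appl}

We check Assumption~\ref{ass:j} for three problems. Part (i) is the usual adjoint representation of the derivative in each case. In the first two problems, $D$ is smooth.

\paragraph{Identification of a source in a random medium.}
Let $J(\rho,\xi)=\frac12\|y-\bar y_\xi\|_2^2$, where $y\in H_0^1(D)$ solves $-\Div(\alpha_\xi\nabla y)=\rho$. Suppose that, uniformly in $\xi$, the coefficient $\alpha_\xi$ is positive and bounded in $C^1(\bar D)$ and $\bar y_\xi$ is bounded in $L^\infty(D)$. Then $\Phi\in H^1_0(D)$ solves $-\Div(\alpha_\xi\nabla\Phi)=y-\bar y_\xi$. Elliptic regularity bounds $\Phi$ in $W^{2,6}\subset C^{1,1/2}$, which is (ii). The energy estimates for the two equations give (iii). The objective is a convex quadratic, so Theorems~\ref{thm:outer} and~\ref{thm:global} apply.

Every nonempty smooth open set $A^*$ with closure in $D$ is the nondegenerate optimum of such a problem. To see this, choose a smooth $\psi^*$ with regular value $0$, such that $A^*=\{\psi^*<0\}$ and $\psi^*=1$ on $\partial D$. Take $\alpha_\xi=1$, $K=\{|A^*|\}$ and $\bar y=y^*+\Delta\psi^*$, where $y^*$ is the state for $1_{A^*}$. Then $\phi(1_{A^*})=\psi^*-1$, and Assumption~\ref{ass:nd} holds with $\lambda^*=1$. So Theorem~\ref{thm:exact} gives, for instance, convergence to an annulus or to a knotted solid torus, although every iterate consists of $N$ disjoint topological balls.

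\paragraph{Porous obstacles in a random Stokes flow.}
Replace the no-slip obstacles of \cite{GSW} by porous ones, following \cite{BP}. For a fixed $\alpha>0$, the velocity $v$ solves
\[
-\Delta v+\nabla p+\alpha\rho v=f_\xi,\qquad\Div v=0\quad\text{in }D,\qquad v=g_\xi\quad\text{on }\partial D .
\]
Suppose that $f_\xi$ is uniformly bounded in $L^\infty$, and that $g_\xi$ is uniformly bounded in $C^2$ and has zero net flux. For the tracking functional $J=\|v-\bar v\|_2^2$ with $\bar v\in L^\infty$, we have $\Phi=-\alpha\,v\cdot\varphi$. Here $\varphi$ solves the same system with right-hand side $2(v-\bar v)$ and zero boundary values.

The energy estimate bounds $v$ and $\varphi$ in $H^1\subset L^6$, uniformly in $\rho$ and $\xi$. Regularity for the Stokes system \cite[Theorem~IV.6.1]{Galdi} then bounds them in $W^{2,6}$, which gives (ii). Subtracting the equations for two densities gives
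\[
\|v(\rho)-v(\sigma)\|_{H^1}\le C\|(\rho-\sigma)v(\sigma)\|_{H^{-1}}\le C\|\rho-\sigma\|_*,
\]
with constants depending on the flow data. The same argument applies to $\varphi$, and (iii) follows. Hence Theorem~\ref{thm:outer} holds, although this objective need not be convex.

If instead $g_\xi=0$ and the obstacles are to minimize the driven flow $J=\int_Df_\xi\cdot v\dx$, then $\Phi=-\alpha|v|^2$ and
\[
J(\rho,\xi)=\max_{\tilde v\in H_0^1,\ \Div\tilde v=0}\ \int_D2f_\xi\cdot\tilde v-|\nabla\tilde v|^2-\alpha\rho|\tilde v|^2\dx .
\]
This is a maximum of affine functions of $\rho$. So $j$ is convex, and Theorem~\ref{thm:global} applies as well.

\paragraph{Expected compliance with a filter.}
Let $F\rho$ be the convolution of $\rho$ with a fixed smooth nonnegative kernel. Consider a body clamped on a nonempty open part of $\partial D$, with stiffness $(\epsilon+F\rho)\mathbb C$, where $\epsilon>0$ and $\mathbb C$ is a positive definite elasticity tensor. Let $y$ be its displacement under a random load that is uniformly bounded in $L^2$, and let $J$ be the compliance. Then $\Phi=-F^*(\mathbb C\varepsilon(y):\varepsilon(y))$, where $\varepsilon(y)$ is the strain.

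The energy density $\mathbb C\varepsilon(y):\varepsilon(y)$ is bounded in $L^1$, and as an element of $L^1$ it is a Lipschitz function of $F\rho\in L^\infty$. The operator $F$ is bounded from $H^1(D)^*$ to $L^\infty$, and $F^*$ is bounded from $L^1$ to $C^2$. This gives (ii) and (iii). The compliance is again a maximum of affine functions of $\rho$, so Theorems~\ref{thm:outer} and~\ref{thm:global} apply.

\section{Conclusion}\label{sec:concl}

We have proved convergence of a stochastic augmented Lagrangian method on the Steklov--Poincar\'e shape manifold under hypotheses that concern only the objective and the user's parameters. For convex objectives, a finely mixed initial design makes the method global. It comes within $\mathcal O(1/\log N)$ of the best value over all feasible measurable sets, and finitely many shapes suffice for convergence to a nondegenerate optimum. The method achieves this without any topological update, because its steps act on the local volume fraction as mirror descent.

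The results have limits. The global theorems require convexity and a short regularization length; for undamped elasticity we obtain only the KKT conclusion of Theorem~\ref{thm:outer}. The Lam\'e parameters are constant, and the only constraint is on the total volume. Perimeter terms, no-slip obstacles and unfiltered jumps in the principal coefficient lie outside Assumption~\ref{ass:j}, so the numerical example of \cite{GSW} itself is not covered. We do not know whether the logarithmic rate in $N$ can be improved.

\end{document}
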